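# Quantised Client States with Exact Gradients: A Lower Bound for Server Adagrad and a One-Bit Table That Escapes It

Claude

*Autonomous unpublished manuscript*

## Abstract

FedAdaVR removes the first-order error of partial client participation by storing every client's latest update. FedAdaVR-Quant stores these updates in low precision, and its convergence was left open. We study this question for smooth objectives and clients that return one exact gradient per round.

Suppose that $M\le N/2$ of $N$ clients are sampled and that the server uses Adagrad or a constant step. Consider any bounded table with $b$ bits per coordinate that is dequantised without the fresh replies. We prove that, for every tuning and all large $T$, the squared gradient norm averaged over $T$ rounds is $\Omega\big(2^{-bN/(N-1)}\sigma_g\sqrt{L\Delta/(MT)}\big)$ in the worst case. Here $\sigma_g$ is the heterogeneity, $L$ the smoothness and $\Delta$ the initial gap. The bound is tight when $b<N$, $\sigma_g^2\ge L\Delta$ and gradients are of order $\sigma_g$.

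We then construct a table that is decoded against the fresh reply. It uses one bit per coordinate, a logarithmic header and read-only randomness. With bounded gradients and after a warm-up, it gives Adagrad the rate $O(\sqrt{\log T}/T)$. With normalised steps, its mean gradient norm matches the full-precision FedVARP guarantee up to an absolute constant.

## 1 Introduction

In cross-device federated learning, a small cohort of clients takes part in each round. When the clients' objectives differ, the choice of cohort adds noise to the global update. For FedAvg, this noise contributes a term of order $\sigma_g\sqrt{L\Delta/(MT)}$ to the squared gradient norm (Jhunjhunwala et al., 2022).

FedVARP (Jhunjhunwala et al., 2022) removes that term with a SAGA table (Defazio et al., 2014) holding one vector per client. FedAdaVR (Howlader et al., 2026) passes the same estimator to an adaptive server optimiser. Because the table is large, Howlader et al. also propose FedAdaVR-Quant, which stores it in FP16, Int8 or Int4. Their theorem covers only full precision, and they list a tight bound for deterministic rounding as open.

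*Why the order of decoding matters.* FedAdaVR-Quant reconstructs a stored update and then subtracts it from the fresh one. Its bits must therefore describe the whole update, including a client-specific offset that does not shrink during training. The estimator needs only the difference between the two updates, in which this offset cancels. A decoder that sees the fresh update can spend its bits on the difference.

All our results concern uniform client sampling and one exact gradient per reply, so that partial participation is the only source of noise. Our contributions are as follows.

- **A lower bound for all dequantised tables.** For $M\le N/2$ and server Adagrad or constant steps, no fixed finite table removes the $T^{-1/2}$ participation term from the averaged squared gradient norm (Theorem 4.4). This covers vector quantisation, stochastic rounding, clustering, finite-precision low-rank storage and adaptive bit allocation.
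- **Matching upper bounds.** When gradients are of order $\sigma_g$ and heterogeneity is large, the best table with $b<N$ bits shrinks this term by $\Theta(2^{-b})$. The integer formats of FedAdaVR-Quant shrink it only by $\Theta(\min\{1,2^{-b}\sqrt d\})$ on a tensor of size $d$ (Corollary 4.6).
- **A one-bit table.** We construct SideVR, which decodes against the fresh reply. With bounded gradients and after a warm-up, it has no $T^{-1/2}$ term under the same optimiser and the same criterion. With normalised steps, its bound on the mean gradient norm contains neither a logarithm nor $\sigma_g$ (Theorem 4.7).

Decoding with side information goes back to Wyner and Ziv (1976) and has been used to compress communication. A stored entry poses two further problems. Its distance from the future side information is unknown when it is written, and decoding errors accumulate in the table's running mean. Section 3 addresses both, and Appendix A discusses earlier work.

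## 2 Preliminaries

We minimise $f=\frac1N\sum_{i=1}^Nf_i$ on $\mathbb R^d$, with $N\ge2$, starting from $w_0=0$ with $f(0)-\inf f\le\Delta$. In round $t$, a cohort $S_t$ of $M$ distinct clients is drawn uniformly and independently of the past. Each $i\in S_t$ returns $g_{t,i}=\nabla f_i(w_t)$. This is the case $K=1$, $\sigma=0$ of Howlader et al.

From dequantised states $\hat y_{t,i}$, FedAdaVR-Quant forms

$$r_t=\frac1M\sum_{i\in S_t}(g_{t,i}-\hat y_{t,i})+\frac1N\sum_{i=1}^N\hat y_{t,i}.\tag{1}$$

Adagrad with parameters $\eta,\epsilon>0$ then updates each coordinate $j$ by

$$z_{t,j}=\sum_{k\le t}r_{k,j}^2,\qquad w_{t+1,j}=w_{t,j}-\frac{\eta\,r_{t,j}}{\sqrt{z_{t,j}}+\epsilon}.\tag{2}$$

The client learning rate is absorbed into $\epsilon$. We measure performance by

$$\mathcal E_T=\frac1T\sum_{t<T}\mathbb E\|\nabla f(w_t)\|^2 .$$

This is the quantity bounded in the convergence proof of Howlader et al. In our setting, their full-precision bound can be tuned to $O(T^{-3/4})$.

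**Definition 2.1 (Dequantised table).** A *dequantised table of rate $b$ and radius $Y$* has a codebook of at most $2^{bNd}$ arrays $(\hat y_1,\dots,\hat y_N)$, with all $\|\hat y_i\|\le Y$. The codebook may be random, independently of the instance and the cohorts. The table is zero in round 0. In each later round it holds a codebook element chosen before the cohort is drawn.

The choice may be randomised and may depend on the whole history, or even on $f_1,\dots,f_N$. Scales, seed indices and other stored data that the decoder reads count towards $b$.

## 3 SideVR

**The code.** Fix a number of bits $n\le d$, a finite set $\mathcal R$ of positive scales, and a rounding unit $0<\rho\le\min\mathcal R$. Put

$$\omega(\lambda)=\frac1{|\mathcal R|}\sum_{R\in\mathcal R}\frac{2\lambda^2R^2}{(\lambda^2+R^2)^2}.$$

Then $\omega(\lambda)/\lambda$ is a probability density on $(0,\infty)$. A *seed* consists of the following independent variables:

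- $a_0$, uniform on the sphere of radius $\sqrt d$;
- for $k=1,\dots,n$, a direction $a_k\sim\mathcal N(0,I_d)$, a uniform phase $\phi_k\in[0,2\pi)$, and a wavelength $\lambda_k$ with the above density.

To encode $y$, store the bits $B_k=\operatorname{sign}\cos(\langle a_k,y\rangle/\lambda_k+\phi_k)$. Also store the number $\langle a_0,y\rangle$, rounded to the nearest multiple of $\rho$.

To decode against a fresh vector $g$, let $m$ be the absolute difference between $\langle a_0,g\rangle$ and the stored number. Return

$$D=\frac{\pi}{2n\bar\Psi}\sum_{k:\ m\le\lambda_k\le2m}\frac{\lambda_k}{\omega(\lambda_k)}\,B_k\sin\!\Big(\frac{\langle a_k,g\rangle}{\lambda_k}+\phi_k\Big)a_k,\tag{3}$$

where

$$\Psi(x)=\int_x^{2x}e^{-1/(2v^2)}\frac{dv}{v},\qquad\bar\Psi=\mathbb E\,\Psi(|a_{0,1}|).$$

The vector $D$ estimates $g-y$. The number $m$ is only a rough estimate of $\|g-y\|$. Apart from rounding, however, the law of $m/\|g-y\|$ is the same for all $g\ne y$. The single constant $\bar\Psi$ therefore corrects the bias at every distance.

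**Algorithm 1: SideVR.**

*Warm-up.* Keep the model at $w_0$ until every client has replied. Encode each client's first reply, and let $u$ be the exact mean of these replies. Set $u'=0$ and clear all client flags.

For $t=0,\dots,T-1$:

1. For each $i\in S_t$, decode its entry against $g_{t,i}$ to obtain $D_{t,i}$.
2. Set $r_t=u+\frac1M\sum_{i\in S_t}D_{t,i}$ and take a server step.
3. For each $i\in S_t$, add $D_{t,i}/N$ to $u$. Add $D_{t,i}/N$ to $u'$ if $i$ is flagged. Otherwise add $g_{t,i}/N$ to $u'$ and flag $i$.
4. Overwrite the entry of each $i\in S_t$ with an encoding of $g_{t,i}$ under a new seed.
5. If all clients are flagged, set $u\leftarrow u'$ and $u'\leftarrow0$, and clear the flags.

We call the period between two resets a *sweep*. Each sweep rebuilds the running mean, so a decoding error survives for at most two sweeps.

Seeds come from a read-only random tape indexed by client and round, and each entry records its round. Besides the table, the server keeps $u$, $u'$, the model and the optimiser state in full precision.

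## 4 Convergence Analysis

We use the exact-gradient forms of the assumptions of Howlader et al.

**Assumption 4.1 ($L$-smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 4.2 (Bounded heterogeneity).** $\|\nabla f_i(w)-\nabla f(w)\|\le\sigma_g$ for all $i$ and $w$.

**Assumption 4.3 (Bounded gradients).** $\|\nabla f_i(w)\|\le G$ for all $i$ and $w$.

Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 4.4 (Lower bound for dequantised tables).** *Let $d\ge2$, $M\le N/2$ and $L,\Delta,\sigma_g>0$. Fix a dequantised table of rate $b\ge0$ and radius $Y$, and let*

$$T\ge\Big[dN2^b\Big(1+\frac{\sigma_g+Y}{\sqrt{L\Delta}}+\frac{\sqrt{L\Delta}}{\sigma_g}\Big)\Big]^C.$$

*Run the estimator (1) with Adagrad for any $\eta,\epsilon>0$, or with any constant step size. There are convex $f_1,\dots,f_N$ with gap at most $\Delta$, satisfying Assumptions 4.1–4.3 with $G=\sigma_g+\sqrt{2L\Delta}$, for which*

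$$\mathcal E_T\ \ge\ c\,2^{-bN/(N-1)}\,\sigma_g\sqrt{\frac{L\Delta}{MT}}.$$

**Theorem 4.5 (Upper bound for FedAdaVR-Quant).** *Suppose Assumptions 4.1 and 4.3 hold. Suppose the table starts at zero, and that quantising and dequantising a reply changes it by at most $q\in(0,G]$ in norm. Then (1)–(2), suitably tuned, satisfy*

$$\mathcal E_T\le8q\sqrt{\frac{L\Delta}{MT}}+O(1/T),$$

*where the last term depends only on $d,N,M,L,\Delta,G,q$.*

The integer formats of Howlader et al. round each entry of a tensor $g$ to the nearest multiple of $\|g\|_\infty/(2^{b-1}-1)$. We call this format Int-$b$.

**Corollary 4.6 (Tight rates).** *Let $d\ge3$, $M\le N/2$, $b\ge2$ and $G=3\sigma_g$. Consider the worst-case $\mathcal E_T$ under Assumptions 4.1–4.3, with optimally tuned Adagrad, as $T\to\infty$.*

1. *If $b\le N-1$ and $L\Delta\le\sigma_g^2$, the best dequantised table of rate $b$ gives*
$$\Theta\Big(2^{-b}\sigma_g\sqrt{L\Delta/(MT)}\Big).$$
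2. *Let $\sigma'=\sigma_g\min\{\frac12,2^{-b-3}\sqrt{d-1}\}$. If $N$ is even and $L\Delta\le\sigma'^2$, then Int-$b$ on a single tensor of size $d$ gives*
$$\Theta\Big(\min\{1,2^{-b}\sqrt d\}\,\sigma_g\sqrt{L\Delta/(MT)}\Big).$$

In the second case, once $d\ge4^b$, the error has the same order as with no table at all.

**Theorem 4.7 (Convergence of SideVR).** *Suppose Assumptions 4.1 and 4.3 hold. Put $J=1+N/M^{3/2}$ and $\chi=d/n$. The warm-up takes $O((N/M)\log N)$ rounds in expectation. With the parameters given in the proof, each entry occupies*

$$n+O\Big(\log\big[dNT(1+G^2/(L\Delta))\big]\Big)$$

*bits, and the following bounds hold for the $T$ rounds after the warm-up.*

*(a) With Adagrad, $\epsilon\ge2G\sqrt T$ and $\Lambda=\lceil\log_2(2+\chi TG^2/(L\Delta))\rceil$,*

$$\mathcal E_T\le C\sqrt{\chi\Lambda}\;\frac{JL\Delta}{T}.$$

*(b) With steps of a fixed length in the direction $-r_t$,*

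$$\Big(\frac1T\sum_{t<T}\mathbb E\|\nabla f(w_t)\|\Big)^2\le C\sqrt\chi\;\frac{JL\Delta}{T}.$$

**Remark 4.8 (The separation).** One bit per coordinate is the case $\chi=1$. The rate $JL\Delta/T$ is the full-precision guarantee of Jhunjhunwala et al. (2022, Theorem 2) for one exact local step. The threshold on $T$ in Theorem 4.4 is polynomial, while the header in Theorem 4.7 is logarithmic. For large $d$, the two theorems therefore apply together to tables of the same size.

All proofs are in Appendix B.

## 5 Conclusion and Future Work

With exact one-step clients and server Adagrad, a fixed table that is dequantised before use can shrink the first-order participation error, but it cannot remove it. Decoding against the fresh reply removes it with about one bit per coordinate.

**Limitations and Future Work.** The lower bound concerns the average over rounds, rather than the best or last iterate, and it does not cover momentum optimisers. The upper bounds do not cover local gradient noise or several local steps. We do not claim that their dependence on $N$ is optimal. Our code uses dense projections and takes $O(nd)$ operations per entry, and we have not tested it experimentally. A version based on fast transforms is the natural next step.

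## Appendix A Extended Related Work and Algorithmic Differences

**Variance reduction.** The estimator (1) and the staleness recursion in Lemma B.3 come from SAGA and FedVARP. ClusterFedVARP shares states between clients and retains a within-cluster variance term. Theorem 4.4 shows that such a term is unavoidable for finite dequantised tables. PAGE (Li et al., 2021) needs no table, but it evaluates a sampled function at two points.

**Quantisation with side information.** Modulo and lattice codes were applied to distributed learning by Lu and De Sa (2020), Davies et al. (2021) and Mayekar et al. (2021). These codes are tuned to a known bound on the distance to the side information. For unknown distances, Mayekar et al. give a code on the unit ball whose squared error is linear in the distance. Lemma B.4 gives squared error quadratic in the distance, across any chosen range of scales, at a cost proportional to the number of scales.

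Periodic one-bit measurements are due to Raginsky and Lazebnik (2009) and Boufounos (2012). Correlating them with an unquantised sinusoid is due to Schellekens and Jacques (2022). We add the scale-invariant selection rule in (3) and the rebuilt running mean.

One could instead store a random subset of coordinates in high precision and rescale their differences, in the manner of SEGA (Hanzely et al., 2018). At one bit per coordinate, the variance of that decoder grows with the word length. This loss is comparable to the one in Theorem 4.7(a), and our code avoids it in part (b).

**Lower bounds.** Lemma B.1 uses the classical volume argument of rate–distortion theory. Drori and Shamir (2020) and Arjevani et al. (2023) prove stochastic lower bounds in which the adversary chooses the noise. Here the table designer shapes the noise and can move it between coordinates over time. Lemma B.2 holds against all such choices. Mayekar and Tyagi (2020) bound the cost of compressing the gradients that the optimiser receives, whereas our replies arrive exactly.

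## Appendix B Convergence Proofs

### B.1 Basic Notations

We write $p=M/N$. The symbol $\mathbb E_t$ denotes expectation given everything determined before $S_t$ is drawn. Let $y_{t,i}$ be the exact latest reply of client $i$ before round $t$, or zero if there is none. Put

$$\delta_{t,i}=\nabla f_i(w_t)-y_{t,i},\qquad V_t=\frac1N\sum_i\mathbb E\|\delta_{t,i}\|^2 .$$

We use the standard fact that the mean of vectors $v_i$ over a uniform cohort has variance at most $\frac1{MN}\sum_i\|v_i\|^2$.

### B.2 Auxiliary Lemmas and Full Proofs

**Lemma B.1 (Every codeword leaves noise).** *Let $d\ge2$ and $M\le N/2$. Fix a codebook of size at most $2^{bNd}$, and draw $c_1,\dots,c_N$ independently and uniformly from $[-\ell,\ell]^d$. With probability at least $31/32$, every codeword $\hat y$ and every $x\in\mathbb R^d$ satisfy*

$$\mathbb E_S\Big\|x+\frac1M\sum_{i\in S}(c_i-\hat y_i)\Big\|_1\ge ds,\qquad s=\frac{\ell\,2^{-bN/(N-1)}}{8e\sqrt{8M}}.$$

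*Proof.* Put $v_i=c_i-\hat y_i$, $\theta=s\sqrt{8M}$ and $n'=(N-1)d$. An $\ell_1$ ball of radius $n'\theta$ in $\mathbb R^{n'}$ has volume at most $(2e\theta)^{n'}$. For a fixed codeword and a fixed client $k$, conditioning on $c_k$ gives

$$\Pr\Big(\sum_{i\ne k}\|v_i-v_k\|_1<n'\theta\Big)\le(e\theta/\ell)^{n'}.$$

The union over all codewords and all $k$ has probability at most $N8^{-n'}\le1/32$. Outside this event, the mean of $\|v_i-v_k\|_1$ over distinct pairs is at least $d\theta$ for every codeword.

Now draw $2M$ distinct indices $i_1,k_1,\dots,i_M,k_M$ uniformly. Both $\{i_l\}$ and $\{k_l\}$ are uniform cohorts. By the triangle inequality, the expectation in the lemma is at least

$$\frac1{2M}\sum_j\mathbb E\Big|\sum_l(v_{i_l,j}-v_{k_l,j})\Big|.$$

Swapping within pairs inserts independent random signs without changing the law. For such signs, Khintchine's inequality gives

$$\mathbb E\Big|\sum_l\pm x_l\Big|\ge\Big(\tfrac12\sum_lx_l^2\Big)^{1/2}\ge\frac{\sum_l|x_l|}{\sqrt{2M}}.$$

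The expectation is therefore at least $d\theta/\sqrt{8M}=ds$. ∎

**Lemma B.2 (Adagrad under persistent noise).** *Let $d\ge2$, $0<s\le U$, $s_0>0$, $\alpha\ge0$ and $\beta>0$. Put $P=2+d+U+1/s+1/s_0$ and let $T\ge P^C$. There is a convex, 1-smooth $f\ge0$, depending only on $d,s,T,\alpha,\beta$, with*

$$f(0)\le d,\qquad\|\nabla f\|\le\sqrt{2d},\qquad\|\nabla f\|_\infty\le3,$$

*that has the following property. Let $w_0=0$ and*

$$w_{t+1,j}=w_{t,j}-r_{t,j}/h_{t,j},\qquad h_{t,j}=\alpha\sqrt{z_{t,j}}+\beta .$$

*Suppose that $r_0$ is fixed with $s_0\le|r_{0,j}|\le U$ for all $j$, and that for $t\ge1$*

$$\mathbb E_tr_t=\nabla f(w_t),\qquad\|r_t\|_\infty\le U,\qquad\mathbb E_t\|r_t\|_1\ge ds.$$

*Then $\mathcal E_T\ge ds/(1000\sqrt T)$.*

*Proof.* In this proof, $\tilde O$ hides a factor $(P\log T)^{O(1)}$. Such a factor is negligible against $T^{1/8}$ when $T\ge P^C$ and $C$ is large. Let $\psi$ be the Huber function, with $\psi(0)=0$ and $\psi'(x)=\max\{-1,\min\{x,1\}\}$. Put $\xi_t=r_t-\nabla f(w_t)$.

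By Azuma's inequality and a union bound, with probability at least $0.9$ we have, for all $t<T$,

$$\Big\|\sum_{k\le t}\xi_k\Big\|_\infty=\tilde O(\sqrt{t+1}),\qquad\sum_{k\le t}\|r_k\|_1\ge ds(t+1)-\tilde O(\sqrt{t+1}).\tag{4}$$

On this event, Cauchy–Schwarz gives a $t_0=\tilde O(1)$ such that

$$\frac1d\sum_j\sqrt{z_{t,j}}\ge\frac s2\sqrt{t+1}\qquad(t_0\le t<T).\tag{5}$$

**Case 1: small steps ($\alpha\ge1$ or $\beta\ge s\sqrt T$).** Some coordinates may be almost noiseless and so keep large steps. We prevent them from running ahead by tying all coordinates to their mean $\bar w$.

Define $a>0$ by $a^2=s/(16\sqrt T)$, so that $a\le1$. Let $F'=-a$ on $(-\infty,\frac1{2a}]$. Beyond that point, let $F'$ increase with slope 1 until it reaches zero, and then stay zero. Normalise $\min F=0$ and set

$$f(w)=dF(\bar w)+\sum_j\psi(w_j-\bar w).$$

The two terms are convex and 1-smooth, and they act on orthogonal subspaces. Also $F(0)=\frac12+\frac{a^2}2\le1$. The stated bounds on $f$ follow. The coordinates of $\nabla f(w)$ have mean $F'(\bar w)$, so $\|\nabla f(w)\|^2\ge da^2$ whenever $\bar w\le\frac1{2a}$.

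*Step 1: the coordinates stay together.* Since $z_{t,j}\le U^2T$, both alternatives of this case give $h_{t,j}\ge(s/U)\sqrt{z_{t,j}}$. Hence $1/h_{t,j}=\tilde O(1)$, and

$$\sum_t\|w_{t+1}-w_t\|^2\le\frac{U^2}{s^2}\sum_{j,t}\frac{r_{t,j}^2}{z_{t,j}}\le\frac{dU^2}{s^2}\Big(1+\ln\frac{U^2T}{s_0^2}\Big)=\tilde O(1).$$

Sum the smoothness inequality along the iterates. Round 0 contributes $\tilde O(1)$. In later first-order terms, replace $1/h_{t,j}$ by $1/h_{t-1,j}$. This costs at most $3U\sum_{t,j}(1/h_{t-1,j}-1/h_{t,j})=\tilde O(1)$. Dropping the negative squared-gradient terms, we obtain a deterministic $Q=\tilde O(1)$ with

$$0\le f(w_t)\le Q-\sum_{1\le k<t}\sum_j\frac{\partial_jf(w_k)\,\xi_{k,j}}{h_{k-1,j}}.$$

The right side is a non-negative martingale with mean $Q$. With probability at least $0.9$, it never exceeds $10Q$. Since $\psi(x)\ge|x|-\frac12$, the vectors $w_t^\perp=w_t-\bar w_t\mathbf 1$ then satisfy $\max_t\|w_t^\perp\|_\infty=\tilde O(1)$.

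*Step 2: the mean moves slowly.* Work on this event and on (4). Put $H_t=\frac1d\sum_jh_{t,j}$, and define a probability vector $\mu_t$ by $\mu_{t,j}=h_{t,j}/(dH_t)$. With $\bar\xi_t$ the coordinate mean of $\xi_t$, the update rule gives

$$\langle\mu_t,w_{t+1}-w_t\rangle=-\frac{F'(\bar w_t)+\bar\xi_t}{H_t}.$$

Therefore

$$\bar w_\tau\le\sum_{t<\tau}\frac a{H_t}-\sum_{t<\tau}\frac{\bar\xi_t}{H_t}-\sum_{t<\tau}\langle\mu_t,w_{t+1}^\perp-w_t^\perp\rangle.\tag{6}$$

Each $h_{t,j}$ is non-decreasing in $t$, so

$$\|\mu_t-\mu_{t-1}\|_1\le2\,\frac{H_t-H_{t-1}}{H_t},\qquad\sum_{t\ge1}\frac{H_t-H_{t-1}}{H_t}\le\ln\frac{H_{T-1}}{H_0}\le\ln\frac{U\sqrt T}{s_0}.\tag{7}$$

Summation by parts and Step 1 bound the last sum in (6) by $\tilde O(1)$.

By (5), or directly if $\beta\ge s\sqrt T$, we have $H_t\ge\frac s2\sqrt{t+1}$ for $t\ge t_0$. Together with (4), this gives $|\sum_{k\le t}\bar\xi_k|/H_t=\tilde O(1)$ for every $t$. Summation by parts and (7) then bound the middle sum by $\tilde O(1)$.

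The first sum is at most $4a\sqrt T/s+\tilde O(1)=\frac1{4a}+\tilde O(1)$. Since $\frac1{4a}=T^{1/4}/\sqrt s$, we conclude that $\bar w_\tau\le\frac1{2a}$ for all $\tau<T$. This holds with probability at least $0.8$, so $\mathcal E_T\ge0.8\,da^2=ds/(20\sqrt T)$.

**Case 2: large steps ($\alpha<1$ and $\beta<s\sqrt T$).** Take $f(w)=\sum_j\psi(w_j)$ and put $A=\sum_{t<T}\|\nabla f(w_t)\|^2$. Suppose for a contradiction that $\mathbb EA<ds\sqrt T/1000$.

With probability at least $0.9$, we have $A\le ds\sqrt T/100$. The martingale $Z_\tau=\sum_{t<\tau}\langle\nabla f(w_t),\xi_t\rangle$ satisfies $\mathbb EZ_T^2\le d(U+3)^2\mathbb EA$. So with probability at least $0.9$, we also have $\max_\tau|Z_\tau|=\tilde O(T^{1/4})$. Fix an outcome satisfying both bounds and (4).

Choose $\tau\in[T/2,T-1]$ with $\|\nabla f(w_\tau)\|^2\le3A/T<1$. Then $f(w_\tau)=\frac12\|\nabla f(w_\tau)\|^2=\tilde O(T^{-1/2})$. Because $\psi$ is convex and 1-smooth,

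$$\psi(x')-\psi(x)\ge\psi'(x)(x'-x)+\tfrac12(\psi'(x')-\psi'(x))^2 .$$

Apply this to $x=w_{t,j}$ and $x'=w_{t+1,j}$, multiply by $h_{t,j}$, and sum over $j$ and $t<\tau$. As $h_{t,j}$ is non-decreasing and $\psi\ge0$, the left side sums to at most $\sum_jh_{\tau-1,j}\psi(w_{\tau,j})=\tilde O(1)$. The linear terms sum to at least $-A-|Z_\tau|$. Hence

$$\frac12\sum_{t<\tau}\sum_jh_{t,j}\big(\psi'(w_{t+1,j})-\psi'(w_{t,j})\big)^2\le A+\tilde O(T^{1/4}).\tag{8}$$

For each $j$, at most $2A$ of these rounds have an endpoint outside $[-1,1]$. In every other round, the summand is

$$\frac{r_{t,j}^2}{h_{t,j}}\ge\frac{r_{t,j}^2}{\sqrt{z_{\tau-1,j}}+s\sqrt T}.$$

The double sum in (8) is therefore at least

$$\sum_j\frac{z_{\tau-1,j}}{\sqrt{z_{\tau-1,j}}+s\sqrt T}-\frac{2dAU^2}{s\sqrt T}\ \ge\ \frac{ds\sqrt T}{12}-\tilde O(1).$$

The last step applies Jensen's inequality to the increasing convex map $x\mapsto x^2/(x+s\sqrt T)$. It uses $\frac1d\sum_j\sqrt{z_{\tau-1,j}}\ge s\sqrt T/3$, which follows from (5). Now (8) reads $ds\sqrt T/24\le ds\sqrt T/100+\tilde O(T^{1/4})$, a contradiction. ∎

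**Lemma B.3 (Staleness).** *Under Assumption 4.1,*

$$\sum_{t<T}V_t\le\frac{2V_0}p+\frac{6L^2}{p^2}\sum_{t<T}\mathbb E\|w_{t+1}-w_t\|^2 .$$

*Proof.* We have $\delta_{t+1,i}=\mathbf 1\{i\notin S_t\}\,\delta_{t,i}+\nabla f_i(w_{t+1})-\nabla f_i(w_t)$. Young's inequality with parameter $p/2$ gives

$$V_{t+1}\le\Big(1-\frac p2\Big)V_t+\frac{3L^2}p\,\mathbb E\|w_{t+1}-w_t\|^2 .$$

Summing over $t$ proves the claim. ∎

**Lemma B.4 (Bias and variance of the code).** *For all $g,y\in\mathbb R^d$, with $\delta=g-y$, the output of (3) satisfies*

$$\|\mathbb ED-\delta\|\le C\rho,\qquad\mathbb E\|D-\delta\|^2\le Cv(\delta),$$

*where*

$$v(\delta)=\chi|\mathcal R|\min_{R\in\mathcal R}\Big(R^2+\frac{\|\delta\|^4}{R^2}\Big)\ \ge\ \|\delta\|^2 .$$

*Proof.* We have $0\le\Psi\le\ln2$ and

$$0\le\Psi'(x)=\frac{e^{-1/(8x^2)}-e^{-1/(2x^2)}}{x}\le2 .$$

Also $\mathbb Ea_{0,1}^2=1$ and $\mathbb Ea_{0,1}^4\le3$, so the Paley–Zygmund inequality gives $\bar\Psi\ge c$.

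For a uniform phase $\phi$ and a standard Gaussian vector $a$,

$$\mathbb E\big[\operatorname{sign}\cos(\theta+\phi)\,\sin(\theta'+\phi)\big]=\tfrac2\pi\sin(\theta'-\theta),\qquad\mathbb E\big[a\sin\langle a,x\rangle\big]=xe^{-\|x\|^2/2}.$$

Average each term of (3) over its phase, direction and wavelength, in that order. For $\delta\ne0$ this gives

$$\mathbb E[D\mid a_0]=\frac\delta{\bar\Psi}\int_m^{2m}e^{-\|\delta\|^2/(2\lambda^2)}\frac{d\lambda}\lambda=\frac{\Psi(m/\|\delta\|)}{\bar\Psi}\,\delta .$$

For $\delta=0$, the conditional mean is zero. The number $m$ is within $\rho$ of $|\langle a_0,\delta\rangle|$, which has the law of $\|\delta\|\,|a_{0,1}|$. Since $\Psi$ is 2-Lipschitz, the bias is at most $2\rho/\bar\Psi$.

Given $a_0$, the $n$ terms of (3), with their indicators, are independent and identically distributed. Hence

$$\mathbb E[\|D\|^2\mid a_0]\le C\|\delta\|^2+\frac{Cd}n\int_m^{2m}\frac{\lambda^2}{\omega(\lambda)}\frac{d\lambda}\lambda .$$

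For each $R\in\mathcal R$, we have $\lambda^2/\omega(\lambda)\le|\mathcal R|(R^2+\lambda^4/R^2)$. The variance bound now follows from $\mathbb Em^4\le C(\|\delta\|^4+\rho^4)$ and $\rho\le R$. ∎

**Lemma B.5 (Error of the SideVR estimator).** *For either step rule of Theorem 4.7, the error $e_t=r_t-\nabla f(w_t)$ satisfies*

$$\sum_{t<T}\mathbb E\|e_t\|^2\le Cp^2J^2\sum_{t<T}\frac1N\sum_i\mathbb E\,v(\delta_{t,i})+CT^3\rho^2 .$$

*Proof.* Put $\zeta_{t,i}=D_{t,i}-\delta_{t,i}$ for $i\in S_t$. By induction, $Nu$ is the sum of all the $y_{t,i}$ plus some past errors $\zeta$. Likewise, $Nu'$ is the sum of the flagged clients' $y_{t,i}$ plus some errors from the current sweep. Consequently,

$$e_t=\Big[\frac1M\sum_{i\in S_t}\delta_{t,i}-\frac1N\sum_i\delta_{t,i}\Big]+\frac1M\sum_{i\in S_t}\zeta_{t,i}+\frac1N\sum_{(k,i)\in I_t}\zeta_{k,i}.\tag{9}$$

Here $I_t$ is a set of earlier visits from the current and previous sweeps, and it is determined by the cohorts alone. The bracket has second moment at most $V_t/M$.

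Condition on the entire cohort sequence, and reveal each seed only when its entry is read. An entry is read once and affects nothing before that. Thus both vectors involved in a decoding are already determined, while its seed is still fresh. Subtracting conditional means from the $\zeta_{t,i}$ gives martingale differences $\zeta_{t,i}^\circ$. By Lemma B.4, the subtracted means contribute at most $CT\rho$ to the norm of (9).

By orthogonality, and because $S_t$ is independent of the $\delta_{t,i}$, the centred middle term has second moment at most

$$\frac CM\cdot\frac1N\sum_i\mathbb Ev(\delta_{t,i}).$$

For the centred last term, orthogonality gives

$$\sum_t\mathbb E\Big\|\frac1N\sum_{(k,i)\in I_t}\zeta^\circ_{k,i}\Big\|^2=\frac1{N^2}\,\mathbb E\sum_k\sum_{i\in S_k}\|\zeta^\circ_{k,i}\|^2\,\#\{t:(k,i)\in I_t\}.$$

The count is at most the remaining length of the current sweep plus the length of the next one. The probability that $l$ new rounds miss some client is at most $Ne^{-pl}$. Given the seeds and the cohorts up to round $k$, the count therefore has mean at most $C(\log N)/p$. The same estimate bounds the expected length of the warm-up. The last display is thus at most

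$$\frac{C\log N}N\sum_k\frac1N\sum_i\mathbb Ev(\delta_{k,i}).$$

Finally, $p^2J^2\ge p^2+1/M\ge N^{-2/3}$, so $1/M+(\log N)/N\le Cp^2J^2$. ∎

### B.3 Proofs of Theorems 4.4, 4.5 and 4.7 and Corollary 4.6

**Proof of Theorem 4.4.** Rescale variables and function values so that $L=1$ and $\Delta=d$. The step rule then has the form in Lemma B.2, with $\alpha=0$ for a constant step.

Put $\ell=\sigma_g/(2\sqrt d)$, and take the offsets $c_i$ and the number $s$ from Lemma B.1. Set $U=3+2\ell+2Y$ and $s_0=\ell/(20Md)$. The hypothesis on $T$ implies the one in Lemma B.2. Take $f$ from that lemma, noting that it does not depend on the offsets. With $\bar c$ the mean offset, define

$$f_i(w)=f(w)+\langle c_i-\bar c,w\rangle .$$

These functions are convex and satisfy the assumptions. The estimator (1) becomes

$$r_t=\nabla f(w_t)+\frac1M\sum_{i\in S_t}(c_i-\hat y_{t,i})-\frac1N\sum_i(c_i-\hat y_{t,i}).$$

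It is conditionally unbiased, and $\|r_t\|_\infty\le U$. On the event of Lemma B.1, we have $\mathbb E_t\|r_t\|_1\ge ds$ for all $t\ge1$, whichever codewords are chosen.

In round 0 the table is zero. For $i\in S_0$, the coefficient of $c_{i,j}$ in $r_{0,j}$ is $\frac1M-\frac1N\ge\frac1{2M}$. So $r_{0,j}$ has density at most $M/\ell$, and $\min_j|r_{0,j}|\ge s_0$ with probability at least $0.9$.

Condition on the offsets, the codebook and round 0. With probability at least $0.8$, both events hold and Lemma B.2 applies. Averaging shows that some fixed offsets give

$$\mathcal E_T\ge\frac{cds}{\sqrt T}\ge c'\,2^{-bN/(N-1)}\sigma_g\sqrt{\frac d{MT}}.$$

Undoing the rescaling proves the theorem. ∎

**Proof of Theorem 4.5.** The same states appear in both sums of (1), so $\mathbb E_tr_t=\nabla f(w_t)$ even with deterministic rounding. Moreover,

$$\|r_t\|\le5G,\qquad\mathbb E\|r_t\|^2\le\mathbb E\|\nabla f(w_t)\|^2+\tfrac2M(q^2+V_t).$$

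Set $\epsilon=5G\sqrt T$ and $\eta=\gamma\epsilon$. Every coordinate's step size is then non-increasing and lies in $[\gamma/2,\gamma]$. In the first-order term of the smoothness inequality, replace each step size by its value in the previous round, starting from $\gamma$. The total cost is at most $3d\gamma G^2$. For $\gamma\le1/(2L)$, summing gives

$$\mathcal E_T\le\frac{4\Delta}{\gamma T}+\frac{4L\gamma q^2}M+\frac{12dG^2}T+\frac{4L\gamma}{MT}\sum_tV_t .$$

Choose $\gamma=\sqrt{M\Delta/(Lq^2T)}$, which is admissible for large $T$. Since $V_0\le G^2$ and each step has length at most $5\gamma G$, Lemma B.3 gives $\sum_tV_t=O(1)$. The claim follows. ∎

**Proof of Corollary 4.6.** *Part 1.* The lower bound is Theorem 4.4, since $bN/(N-1)\le b+1$. For the upper bound, put $q=3G2^{-b}$. Take a maximal $q$-separated subset of the ball of radius $G$ that contains $0$. It is a $q$-net with at most $(3G/q)^d=2^{bd}$ points. Round to this net and apply Theorem 4.5.

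*Part 2.* Int-$b$ changes $g_j$ by at most $\min\{|g_j|,\|g\|_\infty/(2^b-2)\}$. Theorem 4.5 therefore applies with $q=G\min\{1,\sqrt d/(2^b-2)\}$.

For the lower bound, take the instance of Theorem 4.4 for the identically zero table, in dimension $d-1$ and with heterogeneity $\sigma'$. By its construction, every coordinate of every reply has magnitude at most

$$\frac{\sigma'+3\sqrt{L\Delta}}{\sqrt{d-1}}\le\frac{\sigma_g}{2^{b+1}}.$$

Append a coordinate $w_d$. Add $\sigma_gw_d/2$ to half of the objectives and $-\sigma_gw_d/2$ to the rest. The assumptions still hold, and $f$ is unchanged.

Every reply now has $\|g\|_\infty=\sigma_g/2$. Half the grid spacing is $\sigma_g/(2^{b+1}-4)$, so the first $d-1$ coordinates are always stored as zero. Adagrad acts coordinate-wise, so these coordinates evolve exactly as they do with the zero table. Hence $\mathcal E_T\ge c\sigma'\sqrt{L\Delta/(MT)}$. ∎

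**Proof of Theorem 4.7.** In both parts take $\rho=\min\mathcal R/(NT)$. An entry holds $n$ signs, a flag, a round index, and a multiple of $\rho$ of magnitude at most $\sqrt dG+\rho$. The choices of $\mathcal R$ below give the stated size. The warm-up was bounded in the proof of Lemma B.5, and it ensures $V_0=0$.

*Part (a), Step 1: the estimation error.* Take $\mathcal R=\{2G\cdot2^{-k}:0\le k<\Lambda\}$. For $\|\delta\|\le2G$, the smallest scale $R\ge\|\delta\|$ gives

$$v(\delta)\le C\chi\Lambda\big(\|\delta\|^2+4^{-\Lambda}G^2\big).$$

Put $X=\sum_t\mathbb E\|w_{t+1}-w_t\|^2$ and $W=\sum_t\mathbb E\|e_t\|^2$. We have $pJ\le2$ and $\chi\Lambda4^{-\Lambda}TG^2\le L\Delta$. Lemmas B.3 and B.5 then give an absolute constant $C_1\ge1$ with

$$W\le C_1\chi\Lambda J^2L^2X+CL\Delta .$$

Choose $\gamma=1/(2LJ\sqrt{C_1\chi\Lambda})$ and $\eta=\gamma\epsilon$. Then

$$W\le\frac X{4\gamma^2}+CL\Delta.\tag{10}$$

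*Step 2: descent.* Write the step as $-\Gamma_tr_t$, where $\Gamma_t\preceq\gamma I$ is diagonal, and let $\|x\|_\Gamma^2=\langle x,\Gamma x\rangle$. On every sample path,

$$2\langle\nabla f(w_t),\Gamma_tr_t\rangle=\|\nabla f(w_t)\|_{\Gamma_t}^2+\|r_t\|_{\Gamma_t}^2-\|e_t\|_{\Gamma_t}^2,$$

and $\|r_t\|_{\Gamma_t}^2\ge\|w_{t+1}-w_t\|^2/\gamma$. Smoothness and $\gamma L\le\frac12$ now yield

$$\frac1\gamma\sum_t\mathbb E\|\nabla f(w_t)\|_{\Gamma_t}^2+\frac X{2\gamma^2}\le\frac{2\Delta}\gamma+W.$$

Adagrad steps are bounded, so $X$ is finite. Combining this with (10) shows that both the first term on the left and $W$ are at most $C\Delta/\gamma$.

*Step 3: removing the preconditioner.* If $\sum_t\|r_t\|^2\le\epsilon^2$, then $\Gamma_t\succeq\gamma I/2$ in every round. Markov's inequality for the complementary event gives

$$T\mathcal E_T\le\frac{C\Delta}\gamma+\frac{TG^2}{\epsilon^2}\sum_t\mathbb E\|r_t\|^2\le\frac{C\Delta}\gamma+\frac12(T\mathcal E_T+W).$$

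Thus $\mathcal E_T\le C\Delta/(\gamma T)$, which is part (a).

*Part (b).* Let $w_{t+1}=w_t-\nu r_t/\|r_t\|$, with no move if $r_t=0$. Take the single scale $R=L\nu/p$.

The norm $\|\delta_{t,i}\|$ is at most $L\nu$ times the number of steps since client $i$ last replied. That number is dominated by a geometric variable with parameter $p$, whose fourth moment is at most $24/p^4$. Hence $\mathbb Ev(\delta_{t,i})\le25\chi R^2$. Since $T^3\rho^2=TR^2/N^2$, Lemma B.5 gives

$$\frac1T\sum_t\mathbb E\|e_t\|^2\le C\chi J^2L^2\nu^2 .$$

A normalised step satisfies

$$f(w_{t+1})\le f(w_t)-\nu\|\nabla f(w_t)\|+2\nu\|e_t\|+\tfrac12L\nu^2 .$$

Summing and applying Cauchy–Schwarz,

$$\frac1T\sum_t\mathbb E\|\nabla f(w_t)\|\le\frac\Delta{\nu T}+C\sqrt\chi\,JL\nu .$$

The choice $\nu^2=\Delta/(\sqrt\chi JLT)$ proves part (b). ∎
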